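# No Constraint Beats the Spectral Threshold: Limits of Benign Landscapes in Nonconvex Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a constraint or regularizer on the factors can lower the signal strength at which nonconvex low-rank recovery has no spurious local minima. In the spiked Gaussian model with an isotropic signal, it cannot. Below the threshold of ordinary PCA, every constrained or regularized least-squares problem on the sphere has, with probability bounded away from zero, a local minimum whose overlap with the signal is of the order of a random guess. This threshold is exact. The constraint need not be convex, smooth or computable, and the signal may be arbitrarily sparse. For factors with $k$ columns, we show that the threshold drops by at most a factor $O(k)$, provided the objective is smooth or the feasible factors have full rank. Analogous bounds hold for one-bit and linear matrix sensing. All bounds are unconditional, and they hold even where simple polynomial-time algorithms recover the signal.

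## 1. Introduction

Many problems in statistics and signal processing call for estimating a low-rank matrix $X^*$ from noisy or partial measurements. For positive semidefinite $X^*$, a standard approach is to factorize the unknown (Burer & Monteiro, 2003) and solve

$$\min_{Z\in\mathbb R^{d\times k}}\ \mathcal F_n(ZZ^\top)+\mathcal R(Z). \tag{1.1}$$

Here $\mathcal F_n$ is a sample loss. The regularizer $\mathcal R$ may take the value $+\infty$, so it can encode constraints.

A large literature explains the success of local search on (1.1) by proving that the landscape is *benign*: every local minimum, or every second-order critical point, is a good estimate (Bhojanapalli et al., 2016; Ge et al., 2016; 2017). Zhang et al. (2018) brought hard incoherence constraints into this program. They closed by asking for an extension to other constraints, and for an understanding of the global geometry of constrained problems in general.

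The main reason to want other constraints is statistical. Suppose we observe $\lambda xx^\top$ plus unit-variance Gaussian noise, where $x$ is a unit vector. Error bounds like that of Zhang et al. depend on the spectral norm of the noise, so they are informative when $\lambda\gtrsim\sqrt d$. If $x$ is $s$-sparse, a sparsity constraint makes the *global* minimizer informative already at $\lambda\gtrsim\sqrt{s\log d}$. Can a well-designed constraint pass any of this gain on to all *local* minimizers?

We show that it cannot, without restricting the shape of $\mathcal R$.

### 1.1. Contributions

- **An exact threshold over all constraints.** For every isotropic prior and every regularizer on the sphere, an uninformative local minimum exists with probability bounded below whenever $\lambda\le\beta\sqrt d$ with $\beta<1$ (Theorem 3.6). Above $\sqrt d$, using no regularizer gives a benign landscape.
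- **All widths.** At width $k$, a smooth objective, or one whose feasible factors have full rank, is benign with probability $O(k\lambda/\sqrt d)$ (Theorem 3.4). For very sparse signals, entrywise thresholding succeeds at $\lambda\asymp\sqrt{\log d}$. A benign landscape at that strength needs width $\Omega(\sqrt{d/\log d})$.
- **Sample complexity.** In one-bit matrix sensing, the same classes of objectives need $\Omega(d/k^2)$ samples, for every monotone loss and however sparse the signal. A similar bound holds for constrained least-squares sensing (Section 4).

### 1.2. Related Work

Earlier negative results on landscapes treat particular objectives. Zhang (2025) showed that nonnegativity constraints can create spurious local minima. McRae & Zhang (2026) obtained sharp worst-case guarantees and counterexamples for nuclear-norm regularization. Closest to our setting, Gamarnik et al. (2021) and Ben Arous et al. (2020) proved overlap gaps and free-energy wells for the likelihood over sparse vectors. These results leave open whether a different constraint removes the obstruction. On the positive side, Cocola et al. (2020) obtained favorable geometry under random generative priors, which are not isotropic.

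Lower bounds over whole families of methods are known for combinations of convex norms (Oymak et al., 2015), for convex penalties in regression (Celentano & Montanari, 2022), and for first-order methods with a bounded number of iterations (Celentano et al., 2020). Computational lower bounds for sparse PCA rest on hardness assumptions (Berthet & Rigollet, 2013). For centered product priors, the uninformative fixed point of message passing is stable below the spectral threshold (Lesieur et al., 2017). Theorem 3.6 is a counterpart of that fact for arbitrary constraints and isotropic priors. We know of no earlier statistical lower bound on landscapes that covers all regularizers.

Our injection argument adapts Ta-Shma's (2015) proof of the isolation lemma of Mulmuley et al. (1987). The exact threshold also uses Rice's formula (Azaïs & Wschebor, 2009) and a variant of Riesz's rising sun lemma.

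### 1.3. Organization and Notation

Section 2 introduces the models. Section 3 states the main theorems, and Section 4 applies them. Section 5 examines the assumptions, and Section 6 concludes. The proofs are in the appendices.

We write $P_Z$ for the orthogonal projector onto the column space of $Z$, and $P^\perp=I-P$. The norm $\|\cdot\|$ is Euclidean or spectral. A GOE matrix $W$ is symmetric, $d\times d$, with density proportional to $\exp(-\|W\|_F^2/4)$. We use the standard bounds (Davidson & Szarek, 2001)

$$\mathbb E\lambda_{\max}(W)\le2\sqrt d,\qquad \mathbb P(\|W\|>3\sqrt d)\le2e^{-d/4},\qquad \mathbb E\|W\|^2\le Cd.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Constrained Nonconvex Optimization for Structured Low-Rank Recovery

### 2.1. Generic Framework

We observe

$$Y=\lambda xx^\top+W, \tag{2.1}$$

where $W$ is GOE and $x$ is an independent random unit vector. We consider objectives

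$$\mathcal G_Y(Z)=\phi\big(Z,\langle Y,ZZ^\top\rangle\big)+\mathcal R(Z),\qquad Z\in\mathbb R^{d\times k}. \tag{2.2}$$

Up to a constant, the square loss $\|ZZ^\top-Y\|_F^2$ is the case $\phi(Z,q)=\|Z^\top Z\|_F^2-2q$. A factor is *feasible* if $\mathcal R(Z)<\infty$. The functions $\phi$ and $\mathcal R$ may depend on $d$, $\lambda$ and the law of $x$, but not on the data.

We measure the quality of a factor by its *overlap*

$$\omega(Z)=\|P_Zx\|^2 .$$

A uniformly random $k$-dimensional subspace has expected overlap $k/d$. Small overlap forces large error, since compressing to $P_Z^\perp$ gives $\|ZZ^\top-\lambda xx^\top\|_F\ge\lambda(1-\omega(Z))$.

### 2.2. Specific Examples

**Sparse PCA.** In (2.1), $x$ is uniform on the unit vectors with entries in $\{0,\pm s^{-1/2}\}$.

**One-bit matrix sensing.** Let $A_1,\dots,A_n$ be independent GOE matrices, independent of $x$. We observe them together with conditionally independent labels $y_i\in\{\pm1\}$, where $y_i=1$ with probability $f(x^\top A_ix)$. The link $f$ is any nondecreasing function into $[0,1]$. The objective is

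$$\sum_{i=1}^n\ell\big(y_i\langle A_i,ZZ^\top\rangle\big)+\mathcal R(Z), \tag{2.3}$$

where $\ell$ is continuous, nonincreasing and bounded below. This includes the logistic, probit and hinge losses.

**Linear matrix sensing.** With the same matrices, we observe $y_i=x^\top A_ix$ and minimize

$$\sum_{i=1}^n\big(\langle A_i,ZZ^\top\rangle-y_i\big)^2+\mathcal R(Z). \tag{2.4}$$

## 3. Results for Generic Framework

We first name the points that our argument produces.

**Definition 3.1.** A feasible $Z$ is a *trap at level $T$* if $\omega(Z)<T/d$ and $Z$ minimizes the objective over $\{Z':\omega(Z')\le T/d\}$.

The map $Z\mapsto P_Z$ is continuous on matrices of fixed rank. A trap is therefore a local minimizer among factors of no greater rank. In particular, **a trap of full column rank is a local minimizer.**

**Condition 3.2 (Spread prior).** $\mathbb E\,xx^\top\preceq(\kappa/d)I$ for some $\kappa\ge1$. The prior is *isotropic* if $\kappa=1$.

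Every nonempty set of unit vectors that is invariant under coordinate permutations and sign changes supports an isotropic prior. Our bounds then also hold for the worst signal in that set.

**Condition 3.3 (Admissible objective).** The function $\phi$ is continuous, and nonincreasing in its second argument. The function $\mathcal R$ is proper and lower semicontinuous. Each $\mathcal G_Y$ has bounded sublevel sets.

**Theorem 3.4.** Assume Conditions 3.2 and 3.3. Let $\lambda\ge1$ and $0<T\le\sqrt d/\lambda$. Each of the following holds with probability at least $1-C\kappa k/T$.

1. There is a trap at level $T$. If all feasible factors have rank $k$, it is a local minimizer.
2. If $\phi$ and $\mathcal R$ are everywhere finite and twice continuously differentiable, some $Z$ satisfies
$$\nabla\mathcal G_Y(Z)=0,\qquad\nabla^2\mathcal G_Y(Z)\succeq0,\qquad\omega(Z)\le T/d.$$

**Remark 3.5.** Take $\kappa=1$ and $T=\sqrt d/\lambda$. If $k\lambda=o(\sqrt d)$, these points exist with probability tending to one and have overlap at most $d^{-1/2}$. No bound on the derivatives of $\mathcal R$ or on the conditioning of $Z$ is needed.

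Part 1 also covers reparameterizations $Z=\psi(\theta)$, with $\psi$ continuous and a penalty $r(\theta)$ having compact sublevel sets. Take $\mathcal R(Z)=\min\{r(\theta):\psi(\theta)=Z\}$. Local minimizers in $Z$ then pull back to local minimizers in $\theta$.

For normalized rank-one least squares we determine the constant. On the unit sphere, minimizing $\|\lambda zz^\top-Y\|_F^2$ is the same as minimizing $-z^\top Yz$.

**Theorem 3.6 (Exact threshold).** For each $\beta\in(0,1)$ there are $c_\beta,C_\beta>0$, depending only on $\beta$, with the following property. Let the prior be isotropic, let $0\le\lambda\le\beta\sqrt d$, and let $\mathcal R$ be any proper lower semicontinuous function on the unit sphere. With probability at least $c_\beta$, the problem

$$\min_{\|z\|=1}\ -z^\top Yz+\mathcal R(z) \tag{3.1}$$

has a local minimizer satisfying $\langle x,z\rangle^2\le C_\beta/d$.

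**Remark 3.7.** For $\mathcal R=0$, the local minimizers of (3.1) are the top eigenvectors of $Y$. If $\lambda=\beta\sqrt d$ with fixed $\beta>1$, their overlap converges in probability to $1-\beta^{-2}$ (Benaych-Georges & Nadakuditi, 2011). Thus, for every isotropic prior, the best threshold over all $\mathcal R$ at which every local minimum is informative with high probability is exactly $\sqrt d$. Ignoring the prior attains it.

## 4. Implications for Specific Examples

### 4.1. Results for Sparse PCA

**Corollary 4.1.** Consider sparse PCA with any sparsity $s$, any $\lambda\ge1$, and an admissible objective. Suppose one of the following holds.

- All feasible factors have rank $k$, and with probability at least $1/2$ every local minimizer has overlap above $d^{-1/2}$.
- The objective is smooth as in Theorem 3.4, and the same holds for every second-order critical point.

Then $k\lambda\ge c\sqrt d$.

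This is Theorem 3.4 with $\kappa=1$ and $T=\sqrt d/\lambda$.

**Remark 4.2.** The nonzero entries of $\lambda xx^\top$ have magnitude $\lambda/s$. Entrywise thresholding therefore recovers $\pm x$ with high probability once $\lambda\ge Cs\sqrt{\log d}$. For bounded $s$ and $k$, the landscape threshold exceeds a known polynomial-time threshold by a factor of order $\sqrt{d/\log d}$.

### 4.2. Results for Matrix Sensing

In both corollaries, assume Condition 3.2, let $\mathcal R$ be proper with compact sublevel sets, and let $0<T\le\frac16\sqrt{d/n}$.

**Corollary 4.3.** The one-bit objective (2.3) has a trap at level $T$ with probability at least $1-C\kappa k/T-Ce^{-cn}$. If $\ell$ and $\mathcal R$ are finite and twice continuously differentiable, then with the same probability it has a second-order critical point of overlap at most $T/d$.

**Corollary 4.4.** Suppose the feasible set $\mathcal D$ satisfies

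$$\sup_{Z\in\mathcal D}\|ZZ^\top\|_F\le2,\qquad \mathbb E\sup_{Z\in\mathcal D}\langle W,ZZ^\top\rangle\le\sqrt n/4. \tag{4.1}$$

Then (2.4) has a trap at level $T$ with probability at least $1-C\kappa k/T-Ce^{-cn}$.

**Remark 4.5.** Condition (4.1) is the usual Gaussian-width condition under which a constraint reduces sample complexity. For example, it holds for unit vectors with $\|z\|_1\le\sqrt s$ when $n\ge Cs\log d$. Every normalized rank-one constraint with this property still has uninformative local minima when $1\ll n\ll d$ and the prior is isotropic.

## 5. On the Assumptions

Three examples show why the theorems take their stated form.

**The width must enter polynomially.** Let $x$ be a uniformly random coordinate vector, and split the coordinates into $k$ equal blocks. Constrain column $j$ of $Z$ to be a unit vector on block $j$, and minimize $-\langle Y,ZZ^\top\rangle$. At a local minimizer, each column is a top eigenvector of its block. If $\lambda\ge12\sqrt{d/k}$, comparing Rayleigh quotients gives $\omega\ge1/2$ with probability at least $1-2e^{-d/(4k)}$.

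**Failure cannot have probability tending to one for every $\beta<1$.** For the same prior and $\lambda=\beta\sqrt d$, restrict $z$ to the first $\rho d$ coordinates, where $\rho<\beta^2$. By Remark 3.7, all local minima are informative with probability $\rho-o(1)$.

**Nonsmoothness at rank-deficient points is a real exception.** Let $\mathcal K$ be a compact set of unit vectors containing $x$, and suppose $\sup_{u\in\mathcal K}|u^\top Wu|\le\lambda/4$. Minimize $\|zz^\top-Y\|_F^2+\lambda\|z\|^2$ over the cone generated by $\mathcal K$. Along the ray $z=\sqrt t\,u$, the objective is $t^2-2t(u^\top Yu-\lambda/2)$ plus a constant. Hence $0$ is not a local minimizer, and every nonzero local minimizer has overlap at least $1/4$. Here the trap is the origin, and finding a descent direction from it is the original search problem over $\mathcal K$.

## 6. Conclusions and Future Work

For isotropic signals in Gaussian noise, constraints can improve the global minimizer, but they do not lower the threshold at which all local minimizers of (3.1) become informative. Methods that go below this threshold must use something outside our hypotheses, such as an informed initialization, nonlinear processing of the entries, or large width.

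Two questions remain. Theorem 3.4 bounds the threshold below by $c\sqrt d/k$, while the block example attains order $\sqrt{d/k}$, so the exact dependence on $k$ is open. Our proofs also use Gaussian matrix entries, and do not cover entrywise sampling or rank-one measurements.

## References

Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

Ben Arous, G., Wein, A. S., and Zadik, I. Free energy wells and overlap gap property in sparse PCA. *COLT*, 2020.

Benaych-Georges, F. and Nadakuditi, R. R. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

Bhojanapalli, S., Neyshabur, B., and Srebro, N. Global optimality of local search for low rank matrix recovery. *NeurIPS*, 2016.

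Burer, S. and Monteiro, R. D. C. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

Celentano, M., Montanari, A., and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.

Cocola, J., Hand, P., and Voroninski, V. Nonasymptotic guarantees for spiked matrix recovery with generative priors. *NeurIPS*, 2020.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Gamarnik, D., Jagannath, A., and Sen, S. The overlap gap property in principal submatrix recovery. *Probab. Theory Relat. Fields*, 2021.

Ge, R., Lee, J. D., and Ma, T. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.

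Ge, R., Jin, C., and Zheng, Y. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

Lesieur, T., Krzakala, F., and Zdeborová, L. Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 2017.

McRae, A. D. and Zhang, R. Y. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 2015.

Ta-Shma, N. A simple proof of the isolation lemma. *ECCC*, 2015.

Zhang, R. Y. Nonnegative low-rank matrix recovery can have spurious local minima. Preprint, 2025.

Zhang, X., Wang, L., Yu, Y., and Gu, Q. A primal-dual analysis of global optimality in nonconvex low-rank matrix recovery. *ICML*, 2018.

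## Appendix A. Proof of Theorem 3.4

Under pure noise, a global minimizer knows nothing about $x$ and so has small overlap. We transfer this fact to the minimizer of the spiked objective over the region of small overlap.

### A.1. A Comparison Principle

Fix a unit vector $x$ and a number $T$ with $k\le T\le d/2$. Put

$$\mathcal C=\{Z:\omega(Z)\le T/d\}.$$

Every set $\{\omega\le\theta^2\}$ is closed, because membership means that $Z^\top(x-a)=0$ for some $\|a\|\le\theta$.

Choose coordinates with $x=e_1$. Let $\mathbb P_\tau$ be the law of

$$Y=\begin{pmatrix}\tau&g^\top\\g&B\end{pmatrix},$$

where $(g,B)$ has density $\varphi\propto\exp(-\|g\|^2/2-\|B\|_F^2/4)$. This is the GOE law conditioned on $x^\top Yx=\tau$.

**Proposition A.1.** Let the objective be admissible, and let $\mathcal U\subseteq\mathcal C$ be a countable union of compact sets. Let $p(\tau)$ be the $\mathbb P_\tau$-probability that no feasible point of $\mathcal U$ minimizes $\mathcal G_Y$ over $\mathcal C$. If $0\le\tau-\tau_0\le\sqrt d/T$, then

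$$p(\tau)\le C\,p(\tau_0)+C/T .$$

In this proposition the objective may depend on $x$.

We first consider a finite list $Z_1,\dots,Z_N$ of feasible points of $\mathcal C$. Let $j(Y)$ be the smallest index minimizing $\mathcal G_Y$ on the list.

Write $b_j^\top$ for the first row of $Z_j$ and $V_j$ for the remaining rows, and put $Q_j=P_{V_j}$. The vector $P_{Z_j}^\perp x/(1-\omega(Z_j))$ is annihilated by $Z_j^\top$. It has first coordinate $1$ and squared norm $1/(1-\omega(Z_j))$. Negating its other coordinates and projecting them by $Q_j$ gives a vector $a_j$ with

$$Q_ja_j=a_j,\qquad V_j^\top a_j=b_j,\qquad\|a_j\|^2\le2T/d .$$

Below, $a$ and $Q$ denote these objects at the index $j(Y)$.

**Lemma A.2.** Fix $\mu\ge0$ and $h\in\mathbb R^{d-1}$. Put $u=a-Qh$, $M=hu^\top+uh^\top+uu^\top$, and

$$\Xi=-\mu\langle g,u\rangle-\frac{\mu^2}{2}\|u\|^2+\frac\mu2\langle B,M\rangle-\frac{\mu^2}4\|M\|_F^2 .$$

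Then $\mathbb E_\tau e^{\Xi}\le1$.

*Proof.* Put $u_j=a_j-Q_jh$. The vector $\xi_j=(1,-h-u_j)$ satisfies $Z_j^\top\xi_j=0$. On the cell $\{j(Y)=j\}$, apply the translation

$$Y\longmapsto Y-\mu\,\xi_j\xi_j^\top. \tag{A.1}$$

This leaves the objective at $Z_j$ unchanged. By monotonicity of $\phi$, it does not decrease the objective at any other point. The selected index is therefore preserved, so the images of different cells are disjoint.

All images have top-left entry $\tau-\mu$. In the remaining coordinates, translate them all by $(-\mu h,\ \mu hh^\top)$. The composite map is

$$(g,B)\longmapsto(g+\mu u,\ B-\mu M).$$

It is an injective piecewise translation, and it multiplies $\varphi$ by $e^\Xi$. Hence $\mathbb E_\tau e^\Xi$ is the probability of its image. ∎

The next lemma says that the selected factor cannot be strongly correlated with the row $g$.

**Lemma A.3.** With $\mathbb P_\tau$-probability at least $1-C/T$, we have $\|B\|\le3\sqrt d$ and $\|Qg\|\le C\sqrt T$.

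*Proof.* Apply Lemma A.2 with $\mu=\sqrt{d/8}$ and $h=\gamma/\mu$, and average over an independent standard Gaussian vector $\gamma$. Then $\mu u=\mu a-Q\gamma$ and $\mu\|a\|\le\sqrt T/2$.

Fix $Y$ with $\|B\|\le3\sqrt d$ and $Qg\ne0$. Consider the following conditions on $\gamma$:

- its coordinate along $Qg/\|Qg\|$ lies in $[\sqrt T,2\sqrt T]$;
- the rest of $Q\gamma$ has norm at most $2\sqrt T$;
- $\|Q^\perp\gamma\|\le2\sqrt d$ and $\langle Q^\perp\gamma,Bu\rangle\ge0$.

The first has probability at least $e^{-CT}$. The second is independent of it and has probability at least $3/4$, since $\operatorname{rank}Q\le k\le T$. The vector $u$ depends only on $Q\gamma$, so by symmetry the third has conditional probability at least $3/8$.

When all three hold, $\|Q\gamma\|\le3\sqrt T$, $\|u\|\le C\sqrt{T/d}$ and $\mu\|M\|_F\le C\sqrt T$. Moreover,

$$-\mu\langle g,u\rangle=\langle Qg,\gamma\rangle-\mu\langle Qg,a\rangle\ge\tfrac12\sqrt T\,\|Qg\|,$$

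$$\mu\langle B,M\rangle=2\gamma^\top Bu+\mu\,u^\top Bu\ge-2\|Q\gamma\|\|Bu\|-\mu\|B\|\|u\|^2\ge-CT .$$

Thus $\Xi\ge\frac12\sqrt T\|Qg\|-CT$, and Lemma A.2 gives

$$\mathbb E_\tau\Big[\mathbf 1\{\|B\|\le3\sqrt d,\ Qg\ne0\}\,e^{\sqrt T\|Qg\|/2}\Big]\le e^{CT}.$$

By Markov's inequality, for a large enough constant in the statement, the failure probability is at most $e^{-T}+2e^{-d/4}\le C/T$. ∎

*Proof of Proposition A.1.* Exhausting $\mathcal U$ by increasing compact sets reduces the claim to compact $\mathcal U$. We may assume that $\mathcal U$ contains a feasible point, since otherwise $p\equiv1$. Then

$$p(\tau)=\mathbb P_\tau(\Gamma>0),\qquad\text{where }\Gamma(Y)=\min_{\mathcal U}\mathcal G_Y-\min_{\mathcal C}\mathcal G_Y .$$

Choose a sequence of feasible points of $\mathcal C$ such that the pairs $(Z_j,\mathcal R(Z_j))$ are dense in the graph of $\mathcal R$ over $\mathcal C$. Arrange also that those with $Z_j\in\mathcal U$ are dense in its graph over $\mathcal U$. Define $\Gamma_N$ like $\Gamma$, using only the first $N$ points. Since $\phi$ is continuous, $\Gamma_N\to\Gamma$ pointwise.

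Use the map (A.1) with $h=0$ and $\mu=\tau-\tau_0$. It changes the top-left entry from $\tau$ to $\tau_0$, and it does not decrease $\Gamma_N$. On the event of Lemma A.3, the bound $\mu\le\sqrt d/T$ shows that each of

$$\mu|\langle Qg,a\rangle|,\qquad\mu\|a\|,\qquad\mu|a^\top Ba|,\qquad\mu\|a\|^2$$

is at most $C$. So $\Xi\ge-C$ on that event. For every $s>0$, injectivity then gives

$$\mathbb P_\tau(\Gamma_N>s)\le C\,\mathbb P_{\tau_0}(\Gamma_N>s)+C/T .$$

Let $N\to\infty$, using Fatou's lemma on the left and its reverse form on the right. We obtain $\mathbb P_\tau(\Gamma>s)\le Cp(\tau_0)+C/T$. Now let $s\downarrow0$. ∎

### A.2. Completing the Proof

The theorem is vacuous unless $T\ge4k$, which we assume. Then $d\ge T^2$, so $k\le T\le d/2$.

*Part 1.* Take $\mathcal U=\{\omega<T/d\}$. For each $W$, any fixed global minimizer $Z$ of $\mathcal G_W$ satisfies $\mathbb E_x\omega(Z)\le\kappa k/d$. Therefore

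$$\mathbb P(\mathcal G_W\text{ has no global minimizer in }\mathcal U)\le\kappa k/T. \tag{A.2}$$

Condition on $x$ and on $\tau_0=x^\top Wx$. Then $W$ has law $\mathbb P_{\tau_0}$ and $Y$ has law $\mathbb P_{\tau_0+\lambda}$. By (A.2), $\mathbb E\,p(\tau_0)\le\kappa k/T$. Averaging Proposition A.1 proves Part 1.

*Part 2.* Add the bounded term $\sum_{ab}H_{ab}\arctan Z_{ab}$ to $\mathcal R$. A point $Z$ is critical for the perturbed pure-noise objective exactly when

$$H_{ab}=-(1+Z_{ab}^2)\,\partial_{ab}\mathcal G_W(Z)\qquad\text{for all }a,b.$$

The right side is a $C^1$ map from $\mathbb R^{d\times k}$ to itself, so it sends the null set of rank-deficient matrices to a null set. By Fubini's theorem, there are $H_l\to0$ for which the perturbed pure-noise minimizers almost surely have rank $k$.

For these objectives, (A.2) holds with the open set $\mathcal U=\{\omega<T/d,\ \operatorname{rank}Z=k\}$. Proposition A.1 shows that, with probability at least $1-C\kappa k/T$, the perturbed spiked objective has a minimizer $Z_l$ over $\mathcal C$ lying in $\mathcal U$. Such a point is an unconstrained local minimizer.

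By reverse Fatou, this happens for infinitely many $l$ with at least the same probability. Since $0\in\mathcal C$, we have $\mathcal G_Y(Z_l)\le\mathcal G_Y(0)+o(1)$, so these points are bounded. Any limit point lies in $\mathcal C$ and is second-order critical for $\mathcal G_Y$. ∎

## Appendix B. Proof of Theorem 3.6

We show that the pure-noise optimizer often has enough curvature in the direction $x$ to withstand the spike. We then transport this event to the spiked model.

First suppose the feasible set is finite, and discard the worse member of each antipodal pair. Write

$$F_W(z)=z^\top Wz-\mathcal R(z).$$

Let $\hat z$ be its almost surely unique maximizer, and put $P=\hat z\hat z^\top$ and $m=\langle x,\hat z\rangle$. For another feasible point $z$, put

$$\Delta=P^\perp z,\qquad\delta=\langle x,\Delta\rangle .$$

We use constants $\Theta,K\ge1$ and $\epsilon\in(0,1)$, and set $\eta=K/\sqrt d$. We may assume $d\ge d_0(\beta)$, because for smaller $d$ the theorem holds with $C_\beta=d_0$.

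Call $(W,x)$ *unstable* if $\sqrt d|m|\le\Theta$ and some feasible $z$ satisfies both

$$\sqrt d\,|\delta|\le\epsilon,\qquad|x^\top Wz|\le2\Theta \tag{B.1}$$

and

$$F_W(\hat z)-F_W(z)<\lambda\delta^2-\eta\|\Delta\|^2. \tag{B.2}$$

### B.1. Stability Under Pure Noise

**Lemma B.1.** Given $\beta$ and $\Theta$, one can choose $\epsilon$, $K>6\Theta^2$ and $d_0\ge2K$ so that $\mathbb P(\text{unstable})\le(1+\beta)/2$ for all $d\ge d_0$.

*Proof.* **Step 1: a stationary flow.** Let $\gamma\sim N(0,I_d)$ be independent of $(W,x)$. Evolve the pair by

$$\dot W=x\gamma^\top+\gamma x^\top,\qquad\dot\gamma=-Wx .$$

This flow preserves volume and the quantity $\|W\|_F^2/4+\|\gamma\|^2/2$. Hence, at every time, $W(t)$, $\gamma(t)$ and $x$ are independent and have their original laws. Put

$$G(t)=\max_zF_{W(t)}(z),\qquad\rho(t)=|\langle\gamma(t),\hat z(t)\rangle| .$$

The regions of matrix space on which $\hat z$ is constant are polyhedra. For adjacent regions $i,j$, let $D_{ij}=z_iz_i^\top-z_jz_j^\top$. Let $\sigma_{ij}$ be the integral of the GOE density over their common facet, divided by $\|D_{ij}\|_F$. The divergence theorem gives

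$$\sum_{i<j}\sigma_{ij}\|D_{ij}\|_F^2=\tfrac12\,\mathbb E\,\hat z^\top W\hat z\le\sqrt d. \tag{B.3}$$

On a compact time interval $I$, the maximizer almost surely switches finitely often, and only through the interiors of facets. At a switch between $i$ and $j$, the derivative $G'$ jumps up by $2|x^\top D_{ij}\gamma|$. For nonnegative functions $f_{ij}$, Rice's formula (here the area formula on each facet) reads

$$\mathbb E\sum_{\text{switches in }I}f_{ij}(x,\gamma(t))=|I|\sum_{i<j}\sigma_{ij}\,\mathbb E\big[f_{ij}(x,\gamma)\,2|x^\top D_{ij}\gamma|\big]. \tag{B.4}$$

**Step 2: an upper bound on curvature.** Fix $L\ge3$. Let $J=[L,L+1]$ and $p=\mathbb P(|N(0,1)|\in J)$. Let $\mathcal E$ be the event that $\rho(t)\in J$ throughout $I$.

A jump of $\rho$ has size at most $\|D_{ij}\gamma\|$. By isotropy, (B.3) and (B.4), the expected sum of these jumps is at most $2|I|$. Between switches, $|\dot\rho|\le|\hat z^\top Wx|$, which has expectation at most $C$. So the expected variation of $\rho$ on $I$ is at most $C|I|$.

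If $\rho(t)\in J$ but $\mathcal E$ fails, then either this variation exceeds $\sqrt{|I|}$, or $\rho(t)$ is within $\sqrt{|I|}$ of an endpoint of $J$. Thus

$$\mathbb P(\rho(t)\in J,\ \mathcal E^c)\le C\sqrt{|I|}\qquad(t\in I). \tag{B.5}$$

The matrix $D_{ij}$ has rank two, with eigenvalues $\pm\|D_{ij}\|_F/\sqrt2$, and its range contains $z_i$. By isotropy,

$$\mathbb E\big[4(x^\top D_{ij}\gamma)^2\,\mathbf 1\{|\langle z_i,\gamma\rangle|\in J\}\big]\le\frac{2p}{d}\,\|D_{ij}\|_F^2\big((L+1)^2+1\big).$$

Between switches, $G''=-2m\,x^\top W\hat z$. This has mean absolute value at most $C/\sqrt d$ and is independent of $\rho$. Let $\nu$ be the positive part of the measure $G''$. Combining these bounds with (B.3) and (B.4),

$$\mathbb E[\nu(I)\mathbf 1_{\mathcal E}]\le|I|\,p\,\frac{2L^2+CL}{\sqrt d}. \tag{B.6}$$

For $\Lambda>0$, call a time $t$ *rough* if, for some $t+h\in I$,

$$G(t+h)>G(t)+hG'(t)+\Lambda h^2/2 .$$

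The rough times have total length at most $\nu(I)/\Lambda$. To see this, compare $G(t)-\Lambda t^2/2$ with its least concave majorant on $I$. Interior contact points at which $G$ is differentiable are not rough. On each complementary interval $(a,b)$, the function lies below its chord, so $G'(b-)-G'(a+)\ge\Lambda(b-a)$. Summing over these intervals proves the claim.

**Step 3: instability forces roughness.** Fix a time at distance at least $\epsilon$ from the ends of $I$, and call it $0$. Suppose $(W,x)$ is unstable, and choose a witness $z$ using only $(W,x)$. Orient $z$ so that $\alpha=\langle z,\hat z\rangle\ge0$. Here and below, reorienting a vector does not change the value of $\mathcal R$ attached to it.

The left side of (B.2) is nonnegative, so $\delta\ne0$ and $\|\Delta\|\le|\delta|\sqrt{d/K}$. Also,

$$(zz^\top-P)x=\delta\hat z+\delta(z-\hat z)+m(\alpha z-\hat z).$$

We have $\|z-\hat z\|\le2\|\Delta\|$ and $\|\alpha z-\hat z\|=\|\Delta\|$. Hence the displayed vector equals $\delta(\hat z+r)$ with $\|r\|\le3\Theta/\sqrt K$. Outside an event of probability $9\Theta^2/K$, we have $|\langle r,\gamma\rangle|\le1$. If also $\rho(0)\in J$, then

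$$b:=2\gamma^\top(zz^\top-P)x\quad\text{satisfies}\quad|b|\ge2(L-1)|\delta| .$$

Next, decompose $Wx=wx+g$ and $\gamma=\gamma_1x+\gamma_\perp$ orthogonally. Solving the flow gives

$$W(h)x=g\cos h+\gamma_\perp\sin h+x\big(w\cos\sqrt2h+\sqrt2\gamma_1\sin\sqrt2h\big).$$

Since $|\langle x,z\rangle|\le2\Theta/\sqrt d$, for $|h|\le\epsilon$ we get

$$|z^\top W(h)x|\le2\Theta+\epsilon|\langle\gamma,z\rangle|+6\Theta(|w|+|\gamma_1|)/\sqrt d .$$

This is at most $3\Theta$ outside an event of probability $C(\epsilon+d^{-1/2})$. The second derivative of $F_{W(h)}(z)$ is $-2\langle x,z\rangle z^\top W(h)x$. Taylor's theorem and (B.2) therefore give

$$G(h)-G(0)-hG'(0)>-\beta\sqrt d\,\delta^2+hb-6\Theta^2h^2/\sqrt d .$$

Take $h$ with the sign of $b$ and $|h|=\beta\sqrt d|\delta|/L\le\epsilon$. The right side is then at least $\Lambda h^2/2$, where

$$\Lambda=\frac2{\sqrt d}\left(\frac{L^2-2L}{\beta}-6\Theta^2\right).$$

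So the time $0$ is rough.

**Step 4: conclusion.** The variable $\rho(0)$ is independent of $(W,x)$. Integrate Step 3 over the admissible times, and use (B.5) and (B.6):

$$\Big(1-\frac{2\epsilon}{|I|}\Big)\left[\mathbb P(\text{unstable})-\frac Cp\Big(\sqrt{|I|}+\frac{\Theta^2}K+\epsilon+\frac1{\sqrt d}\Big)\right]\le\frac{2L^2+CL}{\Lambda\sqrt d}.$$

The right side tends to $\beta$ as $L\to\infty$. Choose $L$ large, then $|I|$ small, then $\epsilon$ small and $K,d_0$ large. ∎

### B.2. Transport to the Spiked Model

Call $(W,x)$ *good* if it is not unstable and each of

$$\sqrt d|m|,\qquad|x^\top W\hat z|,\qquad\|W\|/\sqrt d,\qquad|\operatorname{tr}W|/\sqrt d$$

is at most $\Theta$. These four variables have bounded second moments. Choose $\Theta$ large in terms of $\beta$ and apply Lemma B.1. Then $\mathbb P(\text{good})\ge(1-\beta)/4$.

Fix $x$. On good matrices, define the piecewise translation

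$$\Psi(W)=W+\lambda P^\perp xx^\top P^\perp-2\eta P^\perp .$$

For $Y=\Psi(W)$ we have $Y\hat z=W\hat z$, and

$$F_Y(\hat z)-F_Y(z)=F_W(\hat z)-F_W(z)-\lambda\delta^2+2\eta\|\Delta\|^2. \tag{B.7}$$

For feasible $z\ne\pm\hat z$, this is positive if (B.1) holds. It is also positive if $\lambda\delta^2<2\eta\|\Delta\|^2$. Every point within distance $\epsilon/\sqrt d$ of $\pm\hat z$ satisfies (B.1). So $\hat z$ is optimal for $Y$ within that distance.

**The map has bounded multiplicity.** Distinct preimages of a given $Y$ have distinct maximizers. Orient these so that their inner products with $x$ are nonnegative. Suppose two preimages $W_1,W_2$ have maximizers $z_1,z_2$ with

$$\sqrt d\,|m_1-m_2|\le\epsilon/2,\qquad\alpha=\langle z_1,z_2\rangle\ge-1/2 .$$

Apply (B.7) with $\hat z=z_1$ and $z=z_2$. Then $\delta=m_2-\alpha m_1$, so $\sqrt d|\delta|\le\epsilon/2+\Theta(1-\alpha)$. There are two cases.

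- If $\sqrt d|\delta|\le\epsilon$, then $Yz_2=W_2z_2$ gives $|x^\top W_1z_2|\le\Theta+\max(\lambda,2\eta)|\delta|\le2\Theta$. Thus (B.1) holds.
- Otherwise, $\sqrt d|\delta|\le2\Theta(1-\alpha)$. Hence $d\delta^2\le12\Theta^2(1-\alpha^2)<2K\|\Delta\|^2$, and so $\lambda\delta^2<2\eta\|\Delta\|^2$.

In both cases $F_Y(z_1)>F_Y(z_2)$. Exchanging the two preimages gives a contradiction. Among any three unit vectors, two have inner product at least $-1/2$. Dividing $[0,\Theta]$ into intervals of length at most $\epsilon/2$ shows that $Y$ has at most $2\lceil2\Theta/\epsilon\rceil$ preimages.

**The density changes by a bounded factor.** We have $\Psi(W)-\lambda xx^\top=W-V$, where

$$V=\lambda m(x\hat z^\top+\hat zx^\top)-\lambda m^2P+2\eta P^\perp .$$

On the good event,

$$\|V\|_F\le3\Theta+2K,\qquad|\langle W,V\rangle|\le2\Theta^2+\Theta^3+4K\Theta .$$

The spiked density at $\Psi(W)$ is therefore at least a constant, depending only on $\beta$, times the GOE density at $W$.

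Change variables, divide by the multiplicity bound, and average over $x$. With probability at least $c_\beta$, some feasible point with $|\langle x,z\rangle|\le\Theta/\sqrt d$ is optimal for (3.1) within distance $\epsilon/\sqrt d$. No constant depends on the finite feasible set.

### B.3. General Regularizers

Choose a countable set of feasible points whose pairs $(z,\mathcal R(z))$ are dense in the graph of $\mathcal R$. Apply the finite result to its first $N$ points. By reverse Fatou, with probability at least $c_\beta$ the resulting points $z^{(N)}$ exist for infinitely many $N$. Pass to a subsequence converging to some $z^*$.

Let $z$ be a point of the countable set with $\|z-z^*\|<\epsilon/\sqrt d$. Eventually its objective value is no smaller than that of $z^{(N)}$. By lower semicontinuity, it is no smaller than that of $z^*$. Such points $z$ exist, so $z^*$ is feasible. Density of the graph extends the comparison to all feasible points in this ball. Thus $z^*$ is a local minimizer with $\langle x,z^*\rangle^2\le\Theta^2/d$. ∎

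## Appendix C. Proofs of Corollaries 4.3 and 4.4

As before, we may assume $T\ge4k$. Write $A_i=A_i^\circ+t_ixx^\top$, where $t_i=x^\top A_ix\sim N(0,2)$.

In each model we will construct a vector $t^0\sim N(0,2I_n)$ that is independent of $y$, with $(t,t^0,y)$ independent of $(x,A^\circ)$. Put

$$A_i^0=A_i^\circ+t_i^0xx^\top .$$

The *null data* $(A^0,y)$ are then independent of $x$, so the null objective satisfies (A.2).

Let $v=t-t^0$. With probability at least $1-2e^{-n/2}$, we have $\|v\|\le6\sqrt n\le\sqrt d/T$. If $v=0$, the two data sets coincide. Otherwise put

$$e=v/\|v\|,\qquad Y=\sum_ie_iA_i,\qquad A_i'=A_i-e_iY .$$

Condition on $x,t,t^0,y$ and $A'$. By Gaussian orthogonal decomposition, $Y$ has law $\mathbb P_\tau$ with $\tau=\langle e,t\rangle$. Moreover,

$$A_i=A_i'+e_iY,\qquad A_i^0=A_i'+e_i\big(Y-\|v\|xx^\top\big).$$

So the null data correspond to $\tau_0=\tau-\|v\|$. The proof in Section A.2 now applies, once the conditional objective is nonincreasing in $q=\langle Y,ZZ^\top\rangle$.

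**One-bit sensing.** Since $f$ is nondecreasing, the law of $t_i$ given $y_i=1$ stochastically dominates $N(0,2)$. Its law given $y_i=-1$ is dominated by $N(0,2)$. Define $t_i^0$ by the increasing quantile coupling with $N(0,2)$, conditionally on $y_i$. Then $t_i^0$ is independent of $y_i$, and $y_ie_i\ge0$. The loss is

$$\phi(Z,q)=\sum_i\ell\big(y_ie_i\,q+y_i\langle A_i',ZZ^\top\rangle\big),$$

which is nonincreasing in $q$. Both parts of Section A.2 apply, and Corollary 4.3 follows.

**Linear sensing.** Here $y=t$, and we take $t^0$ independent of everything else. The loss equals $(\tau-q)^2$ plus a continuous function of $Z$ determined by the conditioning. We will replace $(\tau-q)^2$ by the nonincreasing function $(\tau-q)_+^2$.

We have $\tau=\|v\|/2+\zeta$ and $\tau_0=-\|v\|/2+\zeta$, where $\|v\|/2$ has the $\chi_n$ law and $\zeta\sim N(0,1)$. Put $Y^\circ=Y-\tau xx^\top$. Jensen's inequality, (4.1) and Gaussian concentration show that, with probability at least $1-Ce^{-cn}$,

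$$\tau\ge\tfrac34\sqrt n,\qquad\tau_0\le0,\qquad\sup_{Z\in\mathcal D}\langle Y^\circ,ZZ^\top\rangle\le\tfrac38\sqrt n .$$

For $Z\in\mathcal C\cap\mathcal D$, we also have $\|Z^\top x\|^2\le2T/d\le1/2$. On the displayed event, it follows that $q\le\tau$ throughout $\mathcal C\cap\mathcal D$, for both the observed and the null data. The replacement then changes neither objective on $\mathcal C$.

Apply Proposition A.1 to the modified objective and average. The replacement changes each of the two averaged probabilities by at most $Ce^{-cn}$. Together with (A.2), this proves Corollary 4.4. ∎
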